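# Sensitivity Analysis of Individual Treatment Effects without a Sensitivity Model: A Complete Class and the Optimal Γ-Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an observational study can say about the treatment effect of one unit when nothing is assumed about confounding or the propensity score. The object of inference consists of the unit's potential outcomes and its own unobserved probability of treatment. We prove a complete class theorem: at every sample size and level, the valid prediction regions for this object are those certified by a division of a fixed budget among the units of each dataset. The theorem also covers the marginal sensitivity model. With continuous covariates, assuming i.i.d. sampling and strong ignorability gains nothing in large samples.

We then ask how much hidden bias *a given unit* must carry to explain away its apparent benefit. Among all confounders that explain away every benefit there is a least one, given by an isotonic regression. It limits every valid answer. A simple procedure attains this limit asymptotically, is valid in finite samples under any joint law, and controls errors among selected units. Finally, the marginal Γ-value of Jin, Ren and Candès has this individual guarantee with error about $2\alpha$, whereas sharp procedures for the marginal sensitivity model can have error arbitrarily close to one.

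## 1 Introduction

An average treatment effect does not tell us who was helped. Lei and Candès (2021) addressed this with conformal prediction intervals for the individual treatment effect (ITE) under strong ignorability. Jin, Ren and Candès (2021), henceforth JRC, allowed for hidden confounding. They attached to each unit a Γ-value, the confounding strength at which the evidence for its ITE disappears.

Their guarantee depends on two things that an observational study rarely supplies. First, it compares a unit's Γ-value with the largest hidden bias in the whole population. One tiny subgroup that is certain to be treated empties the guarantee for everyone, and so does a Gaussian confounder in a logistic assignment model. Second, it is exact only for a known propensity score. Without that knowledge, valid ITE intervals are trivial even under strong ignorability (Tao, Zhou and Yang, 2026).

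This paper characterizes what remains possible when both requirements are removed.

### 1.1 Individual Γ-values

Fix a positive function $r(x)$, the *reference odds*. It may be constant, or it may be the odds from a fitted propensity model, correct or not. For a treated unit $i$ we report a number $\hat\Gamma_i$ and make the following claim.

> Either the treatment helped unit $i$, or that unit's own odds of treatment were at least $\hat\Gamma_i\, r(X_i)$.

The claim says nothing about the bias of any other unit. We show that it can be made with error at most $\alpha$ under no assumptions.

The optimal rule is easy to describe. Predict treatment from the covariates *and the outcome*, monotonically in the outcome, and report $\alpha$ times the ratio of the predicted odds to the reference odds. For example, let control and treated outcomes be $N(0,1)$ and $N(2,1)$, and let $r$ be the overall odds of treatment. In large samples, a treated unit with outcome $3$ receives $\hat\Gamma=0.1\exp(4)\approx5.5$ at level $\alpha=0.1$.

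### 1.2 Problem setup

There are $N$ units. Unit $i$ has covariates $X_i$ in a Polish space $\mathcal X$, a hidden variable $U_i$, a treatment $T_i\in\{0,1\}$ and real potential outcomes $Y_i(0),Y_i(1)$. We observe $Z_i=(X_i,T_i,Y_i)\in\mathcal Z$, where $Y_i=Y_i(T_i)$. Write $Z=(Z_1,\dots,Z_N)$, and $Z_{-i}$ for the data without unit $i$. The joint law of the units is arbitrary. Define

$$
e_i=\mathbb P(T_i=1\mid\mathcal G_i),\qquad \mathcal G_i=\sigma\big(X_i,U_i,Y_i(0),Y_i(1),Z_{-i}\big). \tag{1}
$$

The unit's *own odds* are $O_i=e_i/(1-e_i)$, and its *own bias* is $\Gamma_i=O_i/r(X_i)$. In the i.i.d. setting of JRC, $e_i=\mathbb P(T_i=1\mid X_i,U_i)$. Our guarantees hold for every choice of $U_i$.

A *procedure* reports a possibly randomized region for $(Y_i(0),Y_i(1),e_i)$. We describe it by measurable functions

$$\kappa_i(z_{-i},x_i;y_0,y_1,e)\in[0,1],$$

the probability that the region omits $(y_0,y_1,e)$. When one outcome is observed, we read off the slice of the region at that outcome, so procedures that use the unit's own outcome are included. A procedure is *symmetric* if it commutes with relabelling the units.

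Set $a(e)=e$ for inference on treated units, $a(e)=1-e$ for controls, and $a(e)=1$ when both outcomes are to be predicted. Let $A(z)=\sum_i a(t_i)$ be the number of target units, and fix $\alpha\in(0,1)$. A procedure is *valid* under a law if

$$
\mathbb E\sum_{i=1}^N a(T_i)\,\kappa_i\big(Z_{-i},X_i;Y_i(0),Y_i(1),e_i\big)\le\alpha\,\mathbb E A(Z). \tag{2}
$$

An individual Γ-value is a procedure with $a(e)=e$. It omits the points with $y_1\le y_0$ and $e/(1-e)<\hat\Gamma_i\,r(X_i)$, where $\hat\Gamma_i$ is computed with outcome $y_1$. For exchangeable units and a symmetric rule, (2) becomes

$$
\mathbb P\big(Y_i(1)\le Y_i(0)\ \text{ and }\ \Gamma_i<\hat\Gamma_i\ \big|\ T_i=1\big)\le\alpha .
$$

Functions such as $r$ may be fitted on separate training data, on which we condition.

### 1.3 Sensitivity models

A *band* is a family of intervals $I(x)=[\ell(x),u(x)]$ with $0\le\ell(x)<u(x)\le1$. A law *obeys* the band if $e_i\in I(X_i)$ almost surely for all $i$. For $\Gamma>1$, the marginal sensitivity model of Tan (2006) corresponds to the band $1/\Gamma\le\Gamma_i\le\Gamma$, with $r$ the odds of the propensity score. Strict overlap is another band.

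Our default is $I(x)=[0,1]$, which every law obeys. Model-based conclusions can be drawn afterwards. If $\Gamma_i\le\Gamma$ for all but a fraction $\varepsilon$ of the treated population, then declaring a benefit when $\hat\Gamma_i>\Gamma$ errs with probability at most $\alpha+\varepsilon$.

### 1.4 Main results

1. **All valid procedures.** Theorem 1 gives a necessary and sufficient condition for validity, for every $N$, $\alpha$ and band. Theorem 2 shows that procedures relying on i.i.d. sampling and strong ignorability are matched, in large samples, by procedures relying on nothing.
2. **The least confounder.** Theorem 3 constructs one explanation of the data in which nobody benefits and whose propensity is smallest in convex order. Theorem 4 turns it into a finite-sample limit on every valid Γ-value.
3. **Attainment.** Theorem 5 attains that limit and controls the false claim rate among selected units. Theorem 6 gives a high-probability guarantee for all levels and selection thresholds at once.
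4. **Existing Γ-values.** Theorem 7 finds the exact worst-case individual error of JRC's marginal procedure, and shows that sharpening the procedure destroys this guarantee.

### 1.5 Related work

JRC and Yin et al. (2024) developed conformal sensitivity analysis under a uniform bound on bias, building on Tibshirani et al. (2019). The uniform bound has been relaxed to bounds on averages (Jin, Ren and Zhou, 2022), on the proportion of confounded units (Bonvini and Kennedy, 2022), and on quantiles of bias (Wu and Li, 2023). These concern the distribution of bias across units. We know of no earlier prediction bound on the bias of the particular unit whose effect is in question. Closest in spirit is Barber, Candès and Samworth (2020), who control false discoveries among hypotheses whose own model error is small.

Barber (2020) studied distribution-free intervals for a binary regression function, which is our problem with the outcomes deleted, and found their optimal asymptotic length. Her randomized piecewise linear intervals anticipate the form of our regions, and Theorem 2 uses the sampling device behind her lower bound. Theorem 1 is a counterfactual analogue of the universality of conformal prediction (Vovk, Gammerman and Shafer, 2005). Dual certificates for partially identified parameters appear in Ji, Lei and Spector (2023). Our duality lemma follows the capacitability method of Kellerer (1984).

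Theorem 3 belongs to the tradition of Cornfield et al. (1959) and Ding and VanderWeele (2016), and draws on classical isotonic regression (Barlow et al., 1972). Our algorithm is a weighted version of the lower Venn–Abers predictor (Vovk and Petej, 2014). We also borrow from the theory of e-values (Vovk and Wang, 2021): the randomized Markov inequality (Ramdas and Manole, 2023), adjustment for selection (Xu, Wang and Ramdas, 2024), and competitive and logarithmic optimality (Bell and Cover, 1980; Larsson, Ramdas and Ruf, 2025). The martingale in Theorem 6 adapts Katsevich and Ramdas (2020).

### 1.6 Outline of the paper

- Section 2 characterizes the valid procedures.
- Sections 3 and 4 identify the optimal Γ-value and show how to compute it.
- Section 5 returns to the procedures of JRC.

All proofs are in Appendix A.

## 2 A complete class of prediction regions

### 2.1 The procedure

A *budget* is a family of functions $b_i:\mathcal Z^N\to\mathbb R$ such that

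$$
\sum_{i=1}^N b_i(z)\le A(z)\qquad\text{for every dataset } z. \tag{3}
$$

Let $z[i;t,y]$ be the dataset $z$ with $z_i$ replaced by $(x_i,t,y)$, and put

$$
\bar b_i(z;y_0,y_1,e)=e\,b_i(z[i;1,y_1])+(1-e)\,b_i(z[i;0,y_0]).
$$

This is the share that unit $i$ would expect to receive if its hidden state were $(y_0,y_1,e)$. The budget *certifies* a procedure on the band $I$ if

$$
a(e)\,\kappa_i(z_{-i},x_i;y_0,y_1,e)\le\alpha\,\bar b_i(z;y_0,y_1,e)
\quad\text{for all } i,z,y_0,y_1 \text{ and } e\in I(x_i). \tag{4}
$$

Any budget with $\bar b_i\ge0$ on the band certifies the region

$$
\hat C_i^{\,b}=\big\{(y_0,y_1,e):\ e\in I(X_i),\ \ \alpha\,\bar b_i(Z;y_0,y_1,e)<\xi_i\,a(e)\big\}, \tag{5}
$$

where $\xi_i$ is an independent uniform variable on $(0,1)$. Taking $\xi_i=1$ gives a nonrandomized version.

For example, any positive nonconformity score $h$ on $\mathcal Z$ yields the budget

$$
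b_i(z)=A(z)\,\frac{h(z_i)}{\sum_j h(z_j)} . \tag{6}
$$

Take $a\equiv1$, and let $h(x,t,y)\to\infty$ as $|y|\to\infty$. The slice of (5) at $e$ is then a bounded set of pairs $(y_0,y_1)$ whenever $\alpha N\min(e,1-e)>1$. So the joint region is informative, although its projection onto the ITE cannot be.

### 2.2 Theoretical guarantee and its converse

**Theorem 1 (Complete class).** *Fix $N$, $\alpha$, a target $a$ and a band $I$.*

*(i) A procedure certified by a bounded measurable budget is valid under every law that obeys $I$.*

*(ii) A procedure is valid under every finitely supported law that obeys $I$ if and only if some budget certifies it. For a symmetric procedure, it is equivalent to require validity only under the exchangeable laws among these.*

Thus every valid procedure is dominated by a region of the form (5), on every dataset and at every point of the band. In particular, every valid nonrandomized region contains (5) with $\xi_i=1$ for some budget. Nothing is lost in the level or the sample size.

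For the default band, taking $e\in\{0,1\}$ in (4) forces $0\le b_i\le N$. A narrower band permits negative shares, and this is all that a sensitivity model of this type buys.

We do not assert that the budget in (ii) is measurable. The theorem holds with the same proof if covariates and outcomes are restricted to finite sets, and there every budget is bounded and measurable.

### 2.3 Sharpness under strong ignorability

Theorem 1 demands validity under dependent and confounded laws. One might hope to do better by demanding less. Call a procedure *valid under ignorability* if it is valid whenever the units are i.i.d., $U$ is constant, $(Y(0),Y(1))$ is independent of $T$ given $X$, and the propensity score is bounded away from $0$ and $1$. The propensity score and its bounds are unknown.

Call a law $P$ of $(X,T,Y)$ *regular* if $X$ has no atoms and $0<P(T=1\mid X)<1$ almost surely. For data drawn i.i.d. from $P$, the power of a procedure to exclude a point is

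$$
\bar\kappa(x,y_0,y_1,e)=\frac1N\sum_{i=1}^N\mathbb E_P\,\kappa_i(Z_{-i},x;y_0,y_1,e).
$$

**Theorem 2.** *Let a procedure be valid under ignorability at some sample size $N$, and let $P$ be regular. There is a Borel function $h:\mathcal Z\to[0,\infty]$ with $\mathbb E_Ph\le\mathbb E_Pa(T)$ such that, for all $x,y_0,y_1$ and $0<e<1$,*

$$
\bar\kappa(x,y_0,y_1,e)\le\min\Big\{1,\ \alpha\,\frac{e\,h(x,1,y_1)+(1-e)\,h(x,0,y_0)}{a(e)}\Big\}. \tag{7}
$$

*Conversely, for every such $h$ there are procedures, valid under all laws, whose power has pointwise lower limit at least the right side of (7) as the sample size grows.*

Theorem 2 describes the entire frontier of attainable power. That frontier is the same whether hidden confounding is assumed absent or left unrestricted.

## 3 The optimal Γ-value

We now take $a(e)=e$ and ask which point on the frontier to use for detecting benefit.

### 3.1 The least confounder

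Let $P$ be any law of $(X,T,Y)$. Let $\mathcal M$ be the set of Borel functions $f:\mathcal X\times\mathbb R\to[0,1]$ that are nondecreasing in $y$. Define

$$
\eta\in\arg\min_{f\in\mathcal M}\mathbb E_P\big(T-f(X,Y)\big)^2,
\qquad G(x,y)=\frac{\eta(x,y)}{(1-\eta(x,y))\,r(x)}\in[0,\infty]. \tag{8}
$$

Suppose, for instance, that $r$ is the true propensity odds and that the likelihood ratio of treated to control outcomes given $X$ increases in $y$. Then $G$ is that likelihood ratio.

A *no-benefit explanation* of $P$ is a random vector $(X,U,T,Y(0),Y(1))$ with $(X,T,Y(T))\sim P$ and $Y(1)\le Y(0)$ almost surely. Its propensity is $e=\mathbb P(T=1\mid X,U,Y(0),Y(1))$.

**Theorem 3 (Least confounder).** *The minimizer $\eta$ exists and is almost surely unique. There is a no-benefit explanation whose propensity equals $\eta(X,Y)$ almost surely. For every no-benefit explanation and every continuous convex $\Phi$ on $[0,1]$,*

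$$
\mathbb E[\Phi(e)\mid X]\ \ge\ \mathbb E[\Phi(\eta(X,Y))\mid X]\quad\text{almost surely}.
$$

Consider any sensitivity model that confines the law of $e$ given $X$ to a set closed downward in convex order. The marginal sensitivity model is of this kind, as are the model of Rosenbaum (1987) and bounds on convex moments. Such a model can explain away all benefit if and only if it admits $\eta(X,Y)$. One confounder settles the question for all these models.

### 3.2 Sharpness

In the least confounded explanation, a treated unit's own bias is $G(X,Y)$, so any larger Γ-value would be wrong there. Other explanations place a fraction of the treated units at smaller biases, and this costs a factor $\alpha$.

**Theorem 4.** *Let $P$ be regular with $G(X,Y)<\infty$ almost surely. Draw the data i.i.d. from $P$, and write $G_i=G(X_i,Y_i)$. Every symmetric Γ-value that is valid under ignorability satisfies, at every sample size,*

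$$
\mathbb P\big(\hat\Gamma_i>s\,\alpha G_i\ \big|\ T_i=1\big)\le 1/s,\qquad 1\le s\le1/\alpha. \tag{9}
$$

*If a sequence of such Γ-values converges in probability to $g(X_i,Y_i)$ given $T_i=1$, then*

$$
\mathbb E\big[\min\{1,\,g/G\}(X,Y)\ \big|\ T=1\big]\le\alpha. \tag{10}
$$

The finiteness condition holds when the law of $(X,Y)$ among the treated is absolutely continuous with respect to its law among controls.

The choice $g=\alpha G$ gives equality in (10), so it cannot be raised for some units without being lowered for others. By Jensen's inequality, it uniquely maximizes the mean of every strictly concave increasing function of $\min\{1,g/G\}$. Moreover, if $\alpha g_0$ is attainable for every $\alpha$, then letting $\alpha\to0$ in (10) gives $\mathbb E[g_0/G\mid T=1]\le1$. Hence $\mathbb E[\log(g_0/G)\mid T=1]\le0$, with equality only for $g_0=G$. In these senses $\alpha G$ is the optimal Γ-value.

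## 4 Sensitivity analysis of ITEs

### 4.1 The procedure

Let $V\in\mathcal M$ be any score, intended as an estimate of $G/(1+G)$. For a dataset $z$, give treated units weight $1$ and controls weight $r(x_j)$. Let $q_j(z)$ be the weighted isotonic regression of $t_j$ on $V(x_j,y_j)$, with equal fits at tied scores. Write $\rho_j(z)=q_j(z)/(1-q_j(z))$ for the fitted odds.

> **Algorithm 1: The isotonic Γ-value**
>
> **Input:** data $Z$, score $V$, reference odds $r$, level $\alpha$, treated unit $i$.
>
> 1. Relabel unit $i$ as a control, keeping its outcome.
> 2. Run the weighted isotonic regression and set $\hat G_i=\rho_i(Z[i;0,Y_i])$.
>
> **Output:** $\hat\Gamma_i=\alpha\hat G_i$, or its randomized version $\alpha\hat G_i/\xi_i$.

### 4.2 Theoretical guarantee

Let $\mathcal H=\{i:T_i=1,\ Y_i(1)\le Y_i(0)\}$ be the treated units that did not benefit.

**Theorem 5.**

*(i) Validity. Both outputs of Algorithm 1 are valid under every law.*

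*(ii) Selected units. Fix $\gamma>0$, and let $K=\#\{j:T_j=1,\ \rho_j(Z)\ge\gamma\}$. Let $\mathcal R$ be any data-dependent subset of $\mathcal R_\gamma=\{i:T_i=1,\ \hat G_i\ge\gamma\}$. Under every law,*

$$
\mathbb E\left[\frac{\#\{i\in\mathcal R\cap\mathcal H:\ \Gamma_i<\alpha\hat G_i|\mathcal R|/K\}}{\max(1,|\mathcal R|)}\right]\le\alpha .
$$

*(iii) Optimality. Let the data be i.i.d. from $P$, with $P(T=1)>0$ and $\mathbb E[(1-T)r(X)]<\infty$. Suppose the scores $V=V_N$ converge to $G/(1+G)$ in probability. Then $\hat G_i\to G_i$ in probability given $T_i=1$. If also $P(T=1,G=\gamma)=0<P(T=1,G>\gamma)$, then $|\mathcal R_\gamma|/K\to1$ in probability. There is a single training rule that, on independent samples of growing size, produces such scores for every $P$.*

When the conditions of Theorem 4 also hold, the nonrandomized output attains (10), and the randomized output attains (9) for all $s$ at once. A poor score can reduce power but cannot affect validity.

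Part (ii) matters because a marginal error of 10% is little comfort when only 7% of the units are flagged. By (iii), the correction factor for reporting all units above a threshold tends to one. The error rate $\alpha$ therefore holds *among the flagged units* at no asymptotic cost.

### 4.3 A PAC-type guarantee

For independent units, the threshold and the level can both be chosen after seeing the data. Suppose $r\le M$, and fix $\delta\in(0,1)$ and $0<\lambda<1/M$. Put

$$
\tilde r_j=\frac{-\log(1-\lambda r(X_j))}{\log(1+\lambda)},\qquad \tilde r_0=\frac{\log(1/\delta)}{\log(1+\lambda)}.
$$

Give control $j$ the weight $\tilde r_j$, and add one artificial control of weight $\tilde r_0$ whose score exceeds all others. Run a single isotonic regression, without relabelling, and call the fitted odds $\tilde G_j$.

**Theorem 6.** *Let the units be independent, not necessarily with a common law. With probability at least $1-\delta$, simultaneously for all $\gamma>0$ and $\alpha\in(0,1)$,*

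$$
\#\big\{i\in\mathcal H:\ \tilde G_i\ge\gamma,\ \max(1,\Gamma_i)<\alpha\tilde G_i\big\}\ \le\ \alpha\,\#\big\{i:T_i=1,\ \tilde G_i\ge\gamma\big\}.
$$

*Under the conditions of Theorem 5(iii), if $\lambda\to0$ and $N\lambda\to\infty$, then $\tilde G_i\to G_i$ in probability given $T_i=1$.*

When only Γ-values above one are reported, the maximum with $1$ has no effect.

## 5 Robust weighted conformal inference revisited

Consider $n$ i.i.d. controls and an independent treated unit $n+1$ from the same population. Let $V$ now be any nonconformity score, with ordered calibration values $V_{[1]}\le\dots\le V_{[n]}$, and write $r_j=r(X_j)$. For this problem, JRC's marginal procedure returns $\hat C(x,\Gamma)=\{y:V(x,y)\le V_{[k^*]}\}$, where $k^*$ is the least $k$ with

$$
\frac{\Gamma^{-1}\sum_{j\le k}r_{[j]}}{\Gamma^{-1}\sum_{j\le k}r_{[j]}+\Gamma\big(\sum_{j>k}r_{[j]}+r(x)\big)}\ \ge\ 1-\alpha. \tag{11}
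$$

The set is $\mathbb R$ if no such $k$ exists or if $\Gamma=\infty$. Rescaling $r$ does not change the set, so we normalize $\mathbb E[(1-T)r(X)]=\mathbb P(T=1)$. Under overlap, the true propensity odds have this normalization.

By the *uniform example* we mean the case with no covariates, $\mathbb P(T=1)=1/2$, $r=1$, $V(y)=y$, and control outcomes uniform on $(0,1)$. There the sharp upper prediction limit under the marginal sensitivity model is $\min\{\Gamma(1-\alpha),\,1-\alpha/\Gamma\}$. An asymptotically sharp procedure therefore omits each $y>1-\alpha/\Gamma$ with probability tending to one. JRC's PAC procedure with the Hoeffding bound is an example.

**Theorem 7.**

*(i) With no restriction on confounding, and for every $n$, JRC's marginal procedure satisfies*

$$
\mathbb P\Big(Y_{n+1}(0)\notin\hat C\big(X_{n+1},\max(1,\Gamma_{n+1})\big)\ \Big|\ T_{n+1}=1\Big)
\le c(\alpha):=\alpha+\sqrt{\tfrac{\alpha}{1-\alpha}}\,\arcsin\sqrt\alpha. \tag{12}
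$$

*Whenever $c(\alpha)\le1$, no smaller constant is possible.*

*(ii) For every $\varepsilon\in(0,1)$ there is an instance of the uniform example, with bounded confounding and no treatment effect, in which the left side of (12) has lower limit at least $1-\varepsilon$ for every asymptotically sharp procedure.*

At $\alpha=0.1$ the constant is about $0.207$. So Γ-values above one from the marginal procedure may be read as statements about each unit's own bias, at about twice the nominal error. Part (ii) does not contradict the population-level guarantee of sharp procedures. It shows that the slack they remove is what permits the individual reading.

## 6 Discussion

Without a known propensity score, the ITE alone admits no useful distribution-free inference. The potential outcomes together with the unit's own propensity do, and budgets describe all such inference.

The results have limits. The optimal Γ-value can be below one for most units when effects are weak. Other budgets then give larger values to a few extreme units, subject to (10). Under dependence, (1) conditions on the other units' data, so the claims are vacuous if those data determine $T_i$. Finally, Theorem 5(iii) gives no rate of convergence. Rates, and a version of Theorem 1 for sequences of treatments, remain open.

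## A Technical proofs

We use one inequality repeatedly. If $F\ge0$ is $\mathcal G_i$-measurable, conditioning on $\mathcal G_i$ gives

$$
\mathbb E[T_iF/O_i]=\mathbb E\big[(1-e_i)F\,\mathbf 1\{e_i>0\}\big]\le\mathbb E[(1-T_i)F]. \tag{13}
$$

Here $T_i/O_i$ is read as $0$ when $T_i=0$.

### A.1 Proof of Theorem 1

**Sufficiency.** The variables $b_i(Z[i;t,Y_i(t)])$, $t=0,1$, are $\mathcal G_i$-measurable, and $Z=Z[i;T_i,Y_i(T_i)]$. Hence

$$
\mathbb E[b_i(Z)\mid\mathcal G_i]=\bar b_i(Z;Y_i(0),Y_i(1),e_i).
$$

The value of $\kappa_i$ in (2) is also $\mathcal G_i$-measurable, and $a$ is affine. By (4),

$$
\mathbb E[a(T_i)\kappa_i]=\mathbb E[a(e_i)\kappa_i]\le\alpha\,\mathbb E\,b_i(Z).
$$

Summing over $i$ and using (3) proves (i). Under a finitely supported law only finitely many values of $b$ enter, so this also proves the "if" part of (ii).

For necessity, view (3) and (4) as an infinite system of linear inequalities in the real unknowns $b_i(z)$.

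**Step 1: every finite subsystem is solvable.** Suppose one is not. Index its inequalities of type (4) by $k$. Inequality $k$ concerns a unit $i_k$, a point $(y_{0k},y_{1k},\epsilon_k)$ with $\epsilon_k$ in the band, and two datasets $z_k^0,z_k^1$. These datasets agree except that unit $i_k$ has treatment $t$ and outcome $y_{tk}$ in $z^t_k$. The inequality reads

$$
\epsilon_k\,b_{i_k}(z_k^1)+(1-\epsilon_k)\,b_{i_k}(z_k^0)\ge c_k,
$$

where $\alpha c_k$ is the left side of (4). Let $D$ be the finite set of datasets that occur, and include (3) for all $z\in D$.

Put $m_k(z)=\epsilon_k\mathbf 1\{z=z_k^1\}+(1-\epsilon_k)\mathbf 1\{z=z_k^0\}$. By Farkas' lemma there are $\pi_k\ge0$ and $p(z)\ge0$ such that

$$
\sum_{k:\,i_k=i}\pi_km_k(z)=p(z)\quad(i\le N,\ z\in D),
\qquad \sum_k\pi_kc_k>\sum_{z\in D}p(z)A(z). \tag{14}
$$

If $p=0$, the equalities force $\pi=0$, contradicting the strict inequality. We may therefore scale $p$ to be a probability.

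We turn these multipliers into a study. Draw $Z\sim p$. Given $Z=z$, draw independent labels $J_1,\dots,J_N$, with

$$
\mathbb P(J_i=k\mid Z=z)=\pi_km_k(z)/p(z)\qquad\text{for } k \text{ with } i_k=i .
$$

On $\{J_i=k\}$ set $U_i=\epsilon_k$ and $Y_i(t)=y_{tk}$. This event has probability $\pi_k$. Conditionally on it, $Z$ equals $z_k^1$ with probability $\epsilon_k$ and equals $z_k^0$ otherwise. It follows that $Y_i=Y_i(T_i)$, that $\mathcal G_i\subset\sigma(J_i)$, and that $\mathbb P(T_i=1\mid J_i)=U_i$. Since $U_i$ is $\mathcal G_i$-measurable, $e_i=U_i$.

This law is finitely supported and obeys the band. The left side of (2) equals $\alpha\sum_k\pi_kc_k$, which exceeds $\alpha\,\mathbb EA(Z)$ by (14). This contradicts validity.

For a symmetric procedure, permute the units uniformly at random. The result is exchangeable. It still has $e_i=U_i$, by conditioning first on the permutation and then using the tower property. Both sides of (2) are unchanged, so the contradiction persists.

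**Step 2: a priori bounds.** Fix $z$, and let $H(z)$ be the $2^N$ datasets that agree with $z$ except possibly in their treatments. Let $S(z)$ be the finite subsystem consisting of (3) on $H(z)$, together with (4) on $H(z)$ for all $i$, $y_0=y_1=y_i$ and $e\in\{\ell(x_i),u(x_i)\}$.

Draw $w\in H(z)$ using independent treatments with probabilities $(\ell(x_j)+u(x_j))/2\in(0,1)$. Any solution of $S(z)$ satisfies

$$
N\ \ge\ \mathbb E\sum_i b_i(w)=\frac12\sum_i\mathbb E\big[\bar b_i(w;y_i,y_i,\ell(x_i))+\bar b_i(w;y_i,y_i,u(x_i))\big].
$$

Every $\bar b_i$ here is nonnegative by (4), and $w=z$ has positive probability. So the two values of $\bar b_i$ at $w=z$ are bounded by a constant depending only on $z$. Because $\ell(x_i)<u(x_i)$, they determine $b_i(z)$ linearly. Hence $|b_i(z)|\le C(z)$ for some finite $C(z)$.

**Step 3: compactness.** Given a finite subsystem, add $S(z)$ for each dataset $z$ occurring in it, and solve the enlarged system by Step 1. Keep the values at the original datasets and set all others to zero. This solves the original subsystem inside $\prod_{i,z}[-C(z),C(z)]$. The product is compact by Tychonoff's theorem, and each inequality defines a closed subset. The finite intersection property gives a solution of the whole system. ∎

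### A.2 Proof of Theorem 2

Let $\Omega=\mathcal X\times\mathbb R^2\times(0,1)$. For $\omega=(x,y_0,y_1,e)$ and $h\ge0$ on $\mathcal Z$, put

$$Lh(\omega)=e\,h(x,1,y_1)+(1-e)\,h(x,0,y_0).$$

For a finite measure $\pi$ on $\Omega$, define the measure $L^*\pi$ by $\int h\,d(L^*\pi)=\int Lh\,d\pi$.

**Lemma A.** *Let $f:\Omega\to[0,1]$ be Borel, and let $S=\sup\{\int f\,d\pi:L^*\pi\le P\}$. There is a Borel $h:\mathcal Z\to[0,\infty]$ with $Lh\ge f$ everywhere and $\int h\,dP\le S$.*

*Proof.* For $B\subset\Omega\times[0,1]$, say that a Borel $h\ge0$ *covers* $B$ if $Lh(\omega)\ge s$ for all $(\omega,s)\in B$. Let $\mathrm{cap}(B)\le1$ be the infimum of $\int h\,dP$ over covers. This set function is monotone and has two further properties.

First, let $B_k\uparrow B$, and choose covers $h_k$ of $B_k$ with $\int h_k\,dP\le\mathrm{cap}(B_k)+1/k$. By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means $g_m$ converge almost surely. Put $h=\limsup g_m$ everywhere. Each point of $B$ lies in all but finitely many $B_k$, so $h$ covers $B$. Fatou's lemma gives $\int h\,dP\le\lim_k\mathrm{cap}(B_k)$. Thus $\mathrm{cap}(B_k)\uparrow\mathrm{cap}(B)$. Taking $B_k=B$ shows that the infimum is attained.

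Second, let $\mathrm{cap}(B)<t$. By outer regularity of $P$, there is a lower semicontinuous cover $h$ with $\int h\,dP<t$. For small $\varepsilon>0$, the open set $\{Lh(\omega)+\varepsilon>s\}$ contains $B$ and has capacity below $t$.

These properties make $\mathrm{cap}$ a Choquet capacity. By Choquet's theorem (Kechris, 1995, Theorem 30.13), the capacity of the Borel set $\{s\le f(\omega)\}$ is the supremum of the capacities of its compact subsets.

Fix such a compact set $Q$. If $h\ge0$ is bounded and continuous, then $h+\max_Q(s-Lh)_+$ covers $Q$. Let $\mu$ range over measures on $Q$ of mass at most one, a weakly compact convex set. The minimax theorem gives

$$
\mathrm{cap}(Q)\le\inf_h\max_\mu\Big\{\int h\,dP+\int(s-Lh)\,d\mu\Big\}
=\max_\mu\inf_h\Big\{\int h\,dP+\int(s-Lh)\,d\mu\Big\}.
$$

The last infimum is $-\infty$ unless the $\Omega$-marginal $\pi$ of $\mu$ satisfies $L^*\pi\le P$. In that case it equals $\int s\,d\mu\le\int f\,d\pi\le S$. ∎

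**The bound (7).** Apply Lemma A to $f=a(e)\bar\kappa$. It suffices to prove $S\le\alpha\,\mathbb E_Pa(T)$, since we can then divide the resulting $h$ by $\alpha$.

Let $L^*\pi\le P$ and $\varepsilon\in(0,1)$. The measure $R=P-(1-\varepsilon)L^*\pi$ lies between $\varepsilon P$ and $P$. Disintegrate it into a covariate measure $R_X$, a propensity $\tilde e(x)$ and outcome laws $R_t(dy\mid x)$. Regularity of $P$ gives $0<\tilde e<1$ almost everywhere. Then

$$
\nu=(1-\varepsilon)\pi+R_X(dx)\,R_0(dy_0\mid x)\,R_1(dy_1\mid x)\,\delta_{\tilde e(x)}(de)
$$

satisfies $L^*\nu=P$, and so is a probability on $\Omega$.

Draw $\omega_1,\dots,\omega_m$ i.i.d. from $\nu$. Their covariates are almost surely distinct. Consider the population in which a unit takes one of these $m$ states uniformly at random and is treated with that state's probability $e$. Potential outcomes and propensities are functions of the covariates, so strong ignorability holds. There are finitely many propensities, all in $(0,1)$. Validity under this population gives

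$$\mathbb E\sum_{i=1}^Na(T_i)(\kappa_i-\alpha)\le0.$$

Average this over $\omega_1,\dots,\omega_m$. With probability at least $1-N^2/m$ the units pick distinct indices, and conditionally on that event their states are i.i.d. from $\nu$. The sum is bounded by $N$ in absolute value. Letting $m\to\infty$ yields

$$(1-\varepsilon)\int f\,d\pi\le\int f\,d\nu\le\alpha\,\mathbb E_Pa(T).$$

Now let $\varepsilon\to0$.

**The converse.** Use (5) and (6) with the score $h_N=\min(h,\sqrt N)+1/N$. These procedures are valid under all laws by Theorem 1(i). Fix $z_i$, and draw the other units from $P$. Almost surely $A/N\to\mathbb E_Pa(T)>0$ and $\limsup N^{-1}\sum_jh_N(Z_j)\le\mathbb E_Ph\le\mathbb E_Pa(T)$. Hence $\liminf b_i\ge h(z_i)$. Fatou's lemma gives the claimed power. ∎

### A.3 Proof of Theorem 3

The set $\mathcal M$ is convex. It is closed in $L^2(P)$, because the pointwise upper limit of an almost surely convergent subsequence belongs to $\mathcal M$. So $\eta$ exists and is almost surely unique. Clipping to $[0,1]$ preserves monotonicity and does not increase the loss. Therefore $\eta$ also minimizes the loss over all bounded functions that are nondecreasing in $y$.

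Let $B\subset\mathcal X$ be Borel, let $v\ge0$ be Lipschitz on $[0,1]$, and let $y^*\in\mathbb R$. For small $\varepsilon>0$, the functions

$$
\eta\pm\varepsilon\mathbf 1_B(x)v(\eta),\qquad \eta+\varepsilon\mathbf 1_B(x)v(\eta)\mathbf 1\{y>y^*\}
$$

are nondecreasing in $y$. Optimality of $\eta$ gives

$$
\mathbb E[(T-\eta)\mathbf 1_Bv(\eta)]=0,\qquad \mathbb E[(T-\eta)\mathbf 1_Bv(\eta)\mathbf 1\{Y>y^*\}]\le0 .
$$

Put $W=(X,\eta(X,Y))$. Since $B$ and $v$ are arbitrary, $P(T=1\mid W)=\eta$. Also, almost surely on $\{0<\eta<1\}$,

$$
P(Y>y^*\mid W,T=1)\le P(Y>y^*\mid W,T=0)\quad\text{for all } y^*. \tag{15}
$$

This follows first for rational $y^*$ and then for all $y^*$ by right continuity.

**Construction.** Let $F_t(\cdot\mid W)$ be the distribution function of $Y$ given $W$ and $T=t$. When $\eta\in\{0,1\}$, let both be the distribution function of $Y$ given $W$. Draw $(X,U)$ from the law of $W$. Independently given $(X,U)$, draw $T\sim\mathrm{Bernoulli}(U)$ and a uniform variable $\zeta$. Set $Y(t)=F_t^{-1}(\zeta\mid X,U)$.

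By (15), $Y(1)\le Y(0)$. The vector $(X,U,T,Y(T))$ has the law of $(W,T,Y)$. So this is a no-benefit explanation, and its propensity is $U=\eta(X,Y(T))$.

**Minimality.** Take any no-benefit explanation, a Borel set $B$ and $s\in[0,1]$. Put $D_t=\mathbf 1\{X\in B,\ \eta(X,Y(t))>s\}$, so that $D_1\le D_0$. Then

$$
\mathbf 1_B(X)(e-s)_+\ \ge\ (e-s)D_0\ \ge\ (1-s)\,eD_1-s\,(1-e)D_0 .
$$

The expectation of the right side is

$$
\mathbb E\big[(T-s)\mathbf 1\{X\in B,\ \eta(X,Y)>s\}\big]=\mathbb E\big[\mathbf 1_B(X)(\eta(X,Y)-s)_+\big].
$$

Moreover, $e$ and $\eta(X,Y)$ have the same mean given $X$, namely $P(T=1\mid X)$. A continuous convex function on $[0,1]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-s)_+$. The inequality follows. ∎

### A.4 Proof of Theorem 4

Let $\hat\Gamma(x,y)$ be the value reported for a treated unit at $(x,y)$, with the other units drawn from $P$. Theorem 2 gives a function $h$ with $\mathbb E_Ph\le P(T=1)$ such that, for all $y_1\le y_0$ and $0<o<\infty$,

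$$
\mathbb P\big(\hat\Gamma(x,y_1)>o/r(x)\big)\le\alpha\big[h(x,1,y_1)+h(x,0,y_0)/o\big].
$$

Let $c:\mathcal X\times\mathbb R\to(0,1]$ be Borel. In the explanation constructed in A.3, a treated unit has odds $O=r(X)G(X,Y(1))\in(0,\infty)$ almost surely. Evaluate the inequality at $(X,Y(0),Y(1))$ and $o=c(X,Y(1))\,O$. Multiply by $Tc(X,Y(1))$ and take expectations. By (13),

$$
\mathbb E\big[T_i\,c\,\mathbf 1\{\hat\Gamma_i>c\,G_i\}\big]
\le\alpha\,\mathbb E\big[Th(X,1,Y(1))+(1-T)h(X,0,Y(0))\big]\le\alpha P(T=1),
$$

where $c=c(X_i,Y_i)$ on the left.

Taking $c\equiv s\alpha$ gives (9). For (10), take $c=(1-\varepsilon)\min\{1,g/G\}$ where $g>0$, and $c=1$ elsewhere. Where $g>0$ we have $cG<g$, so the indicator tends to one in probability. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 5

Write $V_j=V(x_j,y_j)$, $r_j=r(x_j)$ and $w_j=t_j+(1-t_j)r_j$. An *upper set* is a set $B_v=\{j:V_j\ge v\}$. We use two standard properties of isotonic regression (Barlow et al., 1972, Chapter 1). On each of its level sets, $q$ equals the weighted mean of $t$. On each upper set, $\sum w_j(t_j-q_j)\le0$.

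The first property shows that controls have finite fitted odds, and that for finite $c$,

$$
\sum_{j:\rho_j=c}(1-t_j)\,r_j\rho_j=\sum_{j:\rho_j=c}t_j. \tag{16}
$$

For an upper set $B$, the two properties give

$$
\sum_Bw_j(t_j-s)\le\sum_Bw_j(q_j-s)\le\sum_{q_j\ge s}w_j(q_j-s)=\sum_{q_j\ge s}w_j(t_j-s).
$$

The second inequality is strict if $B$ contains a unit with $q_j<s$. Therefore

$$
\{j:q_j\ge s\}\ \text{ is the largest upper set maximizing }\ \textstyle\sum_Bw_j(t_j-s). \tag{17}
$$

**Lemma B.** *Let $0<c<\infty$ and $y\le y'$. If $\rho_i(z[i;0,y])\ge c$, then the set $\{j:\rho_j\ge c\}$ is the same for $z[i;0,y]$, $z[i;1,y]$ and $z[i;0,y']$.*

*Proof.* By (17) with $s=c/(1+c)$, this set is the largest $B_v$ maximizing $\sum_{B_v}(t_j-c\,r_j(1-t_j))$. Put $v_0=V(x_i,y)$ and $v_1=V(x_i,y')\ge v_0$. For the first dataset, some maximizing threshold satisfies $v\le v_0$.

Passing to the second dataset adds $(1+cr_i)\mathbf 1\{v\le v_0\}$ to the objective. Passing to the third adds $-cr_i\mathbf 1\{v_0<v\le v_1\}$. Neither change alters the set of maximizing thresholds in $(-\infty,v_0]$. For those thresholds, $B_v$ is the same set of units in all three datasets. ∎

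In particular, $\rho_i(z[i;0,y])$ is nondecreasing in $y$ and is at most $\rho_i(z[i;1,y])$.

**Part (i).** Set $b_i(z)=r_i\rho_i(z)$ for controls and $b_i(z)=0$ for treated units. By (16) this is a budget, and it is bounded and measurable. Let $y_1\le y_0$ and $e>0$. Either output omits $(y_0,y_1,e)$ with probability at most

$$
\alpha\,\frac{1-e}{e}\,b_i(z[i;0,y_1])\ \le\ \alpha\,\frac{1-e}{e}\,b_i(z[i;0,y_0]).
$$

So (4) holds, the remaining cases being trivial, and Theorem 1(i) applies.

**Part (ii).** Write $K(z)$ for the count $K$ computed on $z$, and set

$$\beta_i(z)=\frac{b_i(z)\,\mathbf 1\{\rho_i(z)\ge\gamma\}}{K(z)+1}.$$

By (16), $\sum_i\beta_i(z)\le1$. Put $Z^i=Z[i;0,Y_i(0)]$. For $i\in\mathcal H\cap\mathcal R_\gamma$, Lemma B gives $\rho_i(Z^i)\ge\hat G_i$ and $K(Z)=K(Z^i)+1$.

Bound each indicator $\mathbf 1\{\Gamma_i<t\}$ by $t/\Gamma_i$. The ratio in (ii) is then at most

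$$
\alpha\sum_{i\in\mathcal H\cap\mathcal R_\gamma}\frac{\hat G_i}{\Gamma_iK(Z)}\ \le\ \alpha\sum_i\frac{T_i\,\beta_i(Z^i)}{O_i}.
$$

By (13), its expectation is at most $\alpha\,\mathbb E\sum_i\beta_i(Z)\le\alpha$.

**Part (iii), Step 1: the fit without relabelling.** Put $w=T+(1-T)r(X)$ and $\theta=G/(1+G)=\eta/(\eta+r(1-\eta))$. Then $w$ is integrable, and

$$
w(T-\theta)=\frac{r\,(T-\eta)}{\eta+r(1-\eta)} .
$$

The factor multiplying $T-\eta$ is a positive function of $W$. So A.3, and (15) in particular, gives

$$
\mathbb E[w(T-\theta)\theta]=0,\qquad \mathbb E\big[w(T-\theta)\mathbf 1\{V_N\ge v\}\big]\le0\quad\text{for all } v. \tag{18}
$$

Let $P_N$ denote the sample average. The score $V_N$ is a candidate in the isotonic regression, so $P_Nw(T-q)^2\le P_Nw(T-V_N)^2$. Expanding around $\theta$ yields

$$
P_Nw(q-\theta)^2\le2P_Nw|V_N-\theta|+2P_Nw(T-\theta)q-2P_Nw(T-\theta)\theta. \tag{19}
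$$

The first term on the right tends to zero in probability by dominated convergence. The third does so by (18) and the law of large numbers. Since $q=\int_0^1\mathbf 1\{q>s\}\,ds$, the second is at most

$$2\sup_vP_N\big[w(T-\theta)\mathbf 1\{V_N\ge v\}\big].$$

These indicator sets are nested. Truncate $w$ at $M$ and apply the uniform law of large numbers for a class of VC dimension one. The expected largest deviation of the averages from their means is at most $CM/\sqrt N+2\,\mathbb E[w\mathbf 1\{w>M\}]$, for a universal $C$. The means are nonpositive by (18). Letting $N\to\infty$ and then $M\to\infty$ shows that $P_Nw(q-\theta)^2\to0$ in probability.

**Step 2: relabelling changes few fits.** For a treated unit $i$, put $q_i'=\hat G_i/(1+\hat G_i)\le q_i$. If $q_i-q_i'>2\varepsilon$, some multiple $s$ of $\varepsilon$ in $(0,1)$ satisfies

$$q_i'<s,\qquad s+\varepsilon\le q_i. \tag{20}$$

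Let $B=\{j:q_j\ge s+\varepsilon\}$, and let $B'$ be the set where the fit after relabelling $i$ is at least $s$. Both are upper sets and $i\in B\setminus B'$, so $B'\subset B$. Put $D=B\setminus B'$. Applying (17) before and after relabelling gives

$$
\varepsilon\sum_Dw_j\ \le\ \sum_Dw_j(t_j-s)\ \le\ (1-s)+r_is\ \le\ 1+r_i.
$$

The set $D$ contains every member of $B$ whose score is at most $V_i$. Among the treated units with $r_i\le M$ that satisfy (20), choose one with the highest score. Its set $D$ contains all of them, so there are at most $(1+M)/\varepsilon$.

Summing over $s$, at most $(1+M)/\varepsilon^2$ treated units have both $r_i\le M$ and $q_i-q_i'>2\varepsilon$. Since $M$ and $\varepsilon$ are arbitrary, Step 1 and exchangeability give $\hat G_i\to G_i$ in probability given $T_i=1$. Under the condition on $\gamma$, both $|\mathcal R_\gamma|/N$ and $K/N$ then converge to $P(T=1,G>\gamma)>0$.

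**Step 3: a universally consistent score.** Fix a countable algebra generating the Borel sets of $\mathcal X$. Let $\mathcal F$ be the countable family of finite averages of indicators $\mathbf 1\{y\ge\tau(x)\}$, where $\tau$ is simple over this algebra with values in $\mathbb Q\cup\{\pm\infty\}$.

For every $P$, the family $\mathcal F$ is $L^2$-dense in $\mathcal M$. Indeed, each $f\in\mathcal M$ is a uniform limit of averages of indicators $\mathbf 1\{f>k/m\}$. The sections of these sets are half-lines with Borel endpoints. Approximate each endpoint by simple functions with the permitted values, from below where the half-line is closed and strictly from above where it is open. Then approximate their level sets in measure by sets of the algebra.

Given $n$ training observations, let $\hat\eta$ minimize the empirical squared loss over the first $n$ members of $\mathcal F$. Hoeffding's inequality and density show that its excess risk over $\eta$ tends to zero in probability. Since $\eta$ is a projection onto a convex set, the excess risk bounds $\|\hat\eta-\eta\|_2^2$. Take $V=\hat\eta/(\hat\eta+r(1-\hat\eta))$. ∎

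### A.6 Proof of Theorem 6

Condition on all $(X_j,U_j,Y_j(0),Y_j(1))$. The treatments are then independent with probabilities $e_j$. Put $d_j=1/\max(1,\Gamma_j)\in[0,1]$, so that $e_jd_j\le(1-e_j)r_j$. Then

$$
\mathbb E\big[(1+\lambda)^{T_jd_j}(1-\lambda r_j)^{1-T_j}\big]\le e_j(1+\lambda d_j)+(1-e_j)(1-\lambda r_j)\le1 .
$$

Order the units by decreasing $V(X_j,Y_j(0))$. The partial products of these factors form a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ none exceeds $1/\delta$.

On that event, take logarithms. The observed score equals $V(X_j,Y_j(0))$ for controls and is no larger for units in $\mathcal H$. So every upper set $B$ of the augmented dataset satisfies

$$
\sum_{j\in B\cap\mathcal H}d_j\ \le\ \sum_{j\in B,\ T_j=0}\tilde r_j,
$$

where the right side includes the artificial control whenever $B$ is nonempty.

All fitted odds are finite, because the top level set contains that control. The function $\tilde G_j\mathbf 1\{\tilde G_j\ge\gamma\}$ is therefore a nonnegative combination of indicators of upper sets. Using (16) with the new weights,

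$$
\sum_{j\in\mathcal H,\ \tilde G_j\ge\gamma}d_j\tilde G_j\ \le\sum_{T_j=0,\ \tilde G_j\ge\gamma}\tilde r_j\tilde G_j\ =\ \#\{j:T_j=1,\ \tilde G_j\ge\gamma\}.
$$

Each unit counted on the left side of the theorem contributes more than $1/\alpha$ to the first sum. This proves the bound for all $\gamma$ and $\alpha$.

If $\lambda\to0$ and $N\lambda\to\infty$, then $\tilde r_j/r_j\to1$ uniformly and $\tilde r_0=o(N)$. The least squares criterion divided by $N$ changes by $o(1)$, uniformly over fits in $[0,1]$. So (19) holds for the new fit up to $o(1)$, and Step 1 of A.5 gives consistency. ∎

### A.7 Proof of Theorem 7

**The upper bound.** Define the weighted conformal p-value

$$
p(x,y)=\frac{r(x)+\sum_{j\le n}r_j\mathbf 1\{V_j\ge V(x,y)\}}{r(x)+\sum_{j\le n}r_j}.
$$

The left side of (11) increases with $k$. Hence $y\notin\hat C(x,\Gamma)$ exactly when (11) holds at $k=\#\{j:V_j<V(x,y)\}$. This is equivalent to $\Gamma^2(1-\alpha)\,p\le\alpha(1-p)$. For $\Gamma\ge1$, it is in turn equivalent to $\Gamma\le g(p)$, where

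$$
g(p)=\sqrt{\frac{\alpha(1-p)}{(1-\alpha)\,p}}\ \mathbf 1\{p\le\alpha\}.
$$

Write $p=p(X_{n+1},Y_{n+1}(0))$. By (13), the left side of (12) is at most

$$
\mathbb E\big[g(p)/\Gamma_{n+1}\ \big|\ T_{n+1}=1\big]\ \le\ \frac{\mathbb E[(1-T_{n+1})\,r(X_{n+1})\,g(p)]}{\mathbb P(T=1)}.
$$

By the normalization of $r$, the right side is the mean of $g(p)$ when the test point follows the control law tilted by $r$. Under that law, $\mathbb P(p\le s)\le s$ for all $s\in[0,1]$ (Tibshirani et al., 2019). Since $g$ is nonincreasing, the mean is at most

$$
\int_0^\alpha g(s)\,ds=\sqrt{\tfrac{\alpha}{1-\alpha}}\ \Big[\sqrt{s(1-s)}+\arcsin\sqrt s\Big]_0^\alpha=c(\alpha).
$$

**The lower bounds.** In the uniform example, let $U=Y(1)=Y(0)$, and let $S=1-Y(0)$ have a positive density $\psi$ on $(0,1)$ among the treated. Bayes' rule gives $\Gamma_{n+1}=\psi(S)$.

For (i), take $\psi=(1-\varepsilon)g$ on $(0,\alpha)$, and spread the remaining mass uniformly on $[\alpha,1)$. As $n\to\infty$, $p\to S$ almost surely. On $\{S<\alpha\}$ we have $\max(1,\psi(S))<g(S)$, so the unit is eventually missed. This event has probability $(1-\varepsilon)c(\alpha)$ among the treated, and $\varepsilon$ is arbitrary.

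For (ii), choose $s_0$ so that $(\alpha/2)\log(\alpha/s_0)=1-\varepsilon$. Take $\psi(s)=\alpha/(2s)$ on $(s_0,\alpha)$, and spread the remaining mass $\varepsilon$ uniformly elsewhere. This density is bounded above and away from zero. For $S\in(s_0,\alpha)$, the number $\Gamma=\max(1,\psi(S))$ is less than $\alpha/S$, so $Y(0)>1-\alpha/\Gamma$. An asymptotically sharp procedure omits this value with probability tending to one. Dominated convergence gives the lower limit $1-\varepsilon$. ∎
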